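# The Collapse of Underparameterized Physics-Informed Neural Networks for the Helmholtz and Focusing Schrödinger Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a physics-informed neural network based on automatic differentiation (AD-PINN) is known to have inaccurate minimizers alongside accurate ones. We show that the accurate ones can disappear entirely. We consider two model problems: a Helmholtz problem on the cube and the standard focusing Schrödinger benchmark. Take any tanh architecture with $M$ parameters above a small explicit size, and almost any set of $N>M$ interior collocation points. Then the loss has infimum zero and no minimizer. Along *every* minimizing sequence, all but at most $M$ of the $N$ nodal values approach a constant that does not solve the boundary value problem. The bound $M$ is optimal up to a factor depending on the dimension. The collapse also affects all minimizers under a sufficiently weak parameter constraint or penalty. For the Helmholtz problem we obtain a separation from finite-difference PINNs (FD-PINNs): with the same sufficiently wide network and the same fine grid, every near-minimizer of the FD loss is accurate and no near-minimizer of the AD loss is. The results concern global minimization, and the loss level at which collapse begins is not explicit.

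## 1 Introduction

Physics-informed neural networks [19] approximate the solution of a partial differential equation (PDE) by minimizing its residual at finitely many collocation points. Langer [15] studied this optimization problem for residuals computed by automatic differentiation and by finite differences. He proved that a solvable PDE gives rise to a zero-loss AD-PINN of depth two, with a width of order $N^d$ for $N$ points in dimension $d$. He also showed that sufficiently wide networks have infinitely many minimizers, some arbitrarily far from the solution, whereas FD-PINN minimizers agree on the grid with minimizers of the classical scheme. The non-uniqueness result was extended to variational methods in [16].

Earlier, Doumèche, Biau and Boyer [7, Proposition 3.2] constructed, at fixed width, one minimizing sequence that fits the initial data of a heat equation and vanishes in the interior. Convergence to trivial solutions and overfitting of the collocation points have also been observed in computations [1, 17].

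These theorems say that *some* way of minimizing the AD-PINN loss fails. They leave open whether a rule for selecting among minimizers, or among minimizing sequences, could always repair the method. One might also expect the difficulty to vanish when collocation points far outnumber parameters. We show that both hopes fail for two standard equations.

**Contributions of this work.** The following statements concern the problems (H) and (S) of Section 2.2 and tanh networks of the minimal size specified in Section 2.3 or larger.

1. **Collapse of every minimizing sequence.** For almost every collocation set, a sufficiently small loss forces the network close to a wrong constant at all but $M$ points (Theorem 3.6). The infimum of the loss is zero, so this applies to every minimizing sequence. The theorem covers the Schrödinger architecture of [15, Section 5.2] once $N>30\,802$.

2. **The optimal width for zero loss.** For almost every collocation set, zero loss requires $M\ge N$ (Theorem 3.2). Depth two and width $O(N)$ suffice if there are at most $N$ boundary points (Proposition 3.3). For these problems the order $N^d$ in [15, Theorem 3.3] can therefore be lowered to $N$ and no further.

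3. **Constrained and regularized problems.** These formulations have minimizers, but their analysis was left open in [15]. We show that all their minimizers collapse when the restriction is too weak, with explicit sufficient rates for (H) on grids (Corollary 3.8).

4. **Separation of AD-PINNs and FD-PINNs.** For (H), fix a sufficiently wide architecture and refine the grid. All near-minimizers of the FD loss then reach a prescribed accuracy. All near-minimizers of the AD loss have a limiting error of at least seven times the maximum of the solution (Theorem 4.2).

The closest statement about *all* minimizing sequences known to us is due to Esteve-Yagüe, Tsai and Osher [10]. It concerns the continuous residual of a transonic conservation law, where the infimum is positive and no classical solution exists. Problem (H), in contrast, is linear, coercive and classically solvable. Non-attainment at fixed architecture is studied in [11, 14, 23]. There the parameters diverge while the functions approach the target or a best approximation of it.

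Our proof has two parts. First, local limits of networks of fixed architecture are built from rational operations and real exponentials, and neither PDE has a nontrivial solution of this form. For (H) in one dimension, the resulting obstruction also follows from Bianconi's theorem on the sine function [5]. Second, Lebesgue's covering theorem turns this obstruction on open sets into one on $M+1$ points.

Section 2 fixes the setting. Section 3 treats AD-PINNs, Section 4 treats FD-PINNs, and Section 5 discusses the scope of the results. The lemmas on limits and on closed-form solutions are proved in Appendix A.

## 2 Preliminaries

### 2.1 Definitions and Notations

An *expression* is formed from variables and real constants by finitely many applications of $+,-,\times,\div$ and $\exp$. A function on an open set is *exp-rational* if it is given by one expression, none of whose denominators vanishes on that set. Such functions are real-analytic. A complex-valued function is exp-rational if its real and imaginary parts are. Complex exponentials are not allowed.

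*Definable* means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [22]. We use the following consequences [8, Chapters 3, 4 and 6].

- **Cell decomposition.** The domain of a definable map splits into finitely many cells on which the map is continuous. A definable set with empty interior has lower dimension than the ambient space and has measure zero.
- **Monotonicity.** A definable function of one variable is eventually monotone.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Uniform finiteness.** The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of intervals, where points count as intervals.
- **Dimension.** Projections do not increase dimension. A definable set whose fibers over $\mathbb R^M$ have dimension at most $k$ has dimension at most $M+k$.

Balls are always open and nonempty.

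### 2.2 Problem

The first problem is the Helmholtz problem, with $d\ge1$ and $0<\kappa\le1$:

$$
\mathcal F(u):=-\Delta u-\kappa u-1=0\quad\text{in }\Omega=(0,1)^d,\qquad \mathcal B(u):=u=0\quad\text{on }\partial\Omega. \tag{H}
$$

The Dirichlet inverse $G$ of $-\Delta$ is positive. Comparison with $z_1(1-z_1)/2$ shows that its norm on $L^\infty$ is at most $1/8$. Hence (H) has the unique solution $\hat u=\sum_{j\ge0}\kappa^jG^{j+1}1\in C^\infty(\Omega)\cap C(\overline\Omega)$, and

$$
0\le\hat u\le 1/7. \tag{1}
$$

The second problem is the benchmark of [19], as posed in [15, Section 5.2]. Here $z=(t,x)$, $d=2$, and $u$ is complex-valued:

$$
\mathcal F(u):=\mathrm i u_t+\tfrac12u_{xx}+|u|^2u=0\quad\text{in }\Omega=(0,2\pi)\times(-5,5). \tag{S}
$$

The initial value is $u(0,x)=2\operatorname{sech}x$, and $u$ and $u_x$ are periodic in $x$. The solution conserves its mass $\int|u|^2\,dx=8\tanh5$.

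We define the *trivial state* by $u_\circ:=-1/\kappa$ for (H) and $u_\circ:=0$ for (S). It satisfies $\mathcal F(u_\circ)=0$ and violates the boundary or initial condition.

Let $\Omega^h=\{z^1,\dots,z^N\}\subset\Omega$ be the interior collocation points, and let $\Gamma^h$ be a set of $N_{\mathcal B}\ge1$ boundary points.

- For (H), each point of $\Gamma^h$ lies on exactly one face of the cube.
- For (S), $\Gamma^h$ contains at least one initial point $(0,x)$, at which $\mathcal B(u)=u(0,x)-2\operatorname{sech}x$. Its non-initial points are of the form $(t,5)$ with $t>0$. There $\mathcal B(u)$ is the pair of differences of $u$ and $u_x$ between $(t,5)$ and $(t,-5)$.

"Almost every $\Omega^h$" refers to Lebesgue measure on $\Omega^N$. The *uniform grid* with $h=1/n$, $n\ge2$, is $\{h,2h,\dots,1-h\}^d$, rescaled to $\Omega$ in the case of (S). For (H) on this grid, $\Gamma^h$ consists of all boundary nodes lying on exactly one face.

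### 2.3 Neural Networks

An *architecture* consists of a depth $L\ge2$, widths $d_0=d,d_1,\dots,d_L=c$, and an activation $\sigma$. The networks $u_\theta$, $\theta\in\mathbb R^M$, are fully connected and have an affine output layer. We take $c=1$ for (H) and $c=2$ for (S), identifying $\mathbb R^2$ with $\mathbb C$.

We assume throughout that $\sigma$ is exp-rational on $\mathbb R$. Examples are tanh, the logistic function, SiLU and the Gaussian. Then $u_\theta(z)$ and $\mathcal F(u_\theta)(z)$ are exp-rational in $(\theta,z)$, and hence definable.

An architecture is *admissible* if $\sigma=\tanh$ and

- $d_1\ge2d$, in the case of (H);
- $L\ge3$, $d_1\ge2$ and $d_2\ge3$, in the case of (S).

Linear combinations of the functions $\tanh(w\cdot z+b)$ are dense in $C^2(\overline\Omega)$ [12]. Moreover, $\eta^{-1}\tanh(\eta v)\to v$ in $C^2(\overline\Omega)$ as $\eta\to0$. Thus a real-valued $C^2$-limit of tanh networks remains such a limit if further hidden layers are appended.

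## 3 AD-PINN Framework

For a fixed weight $\alpha_{\mathcal B}>0$, the AD-PINN loss is

$$
\mathcal J^h(u):=\frac1N\sum_{z\in\Omega^h}|\mathcal F(u)(z)|^2+\frac{\alpha_{\mathcal B}}{N_{\mathcal B}}\sum_{z\in\Gamma^h}|\mathcal B(u)(z)|^2 .
$$

We minimize it over $\theta\in\mathbb R^M$. Following [15], we also consider

$$
\min_{|\theta|_q\le c_\theta}\mathcal J^h(u_\theta)
\qquad\text{and}\qquad
\min_{\theta\in\mathbb R^M}\mathcal J^h(u_\theta)+\alpha_\theta|\theta|_q, \tag{2}
$$

where $1\le q\le\infty$ and $c_\theta,\alpha_\theta>0$. Both problems in (2) have minimizers by compactness.

### 3.1 Existence of Minimizers

We first determine the infimum. The construction places a transition layer between the boundary and the nearest interior point, an idea taken from [7].

**Proposition 3.1.** *For every admissible architecture and all collocation sets, $\inf_\theta\mathcal J^h(u_\theta)=0$. For (H) on uniform grids there are parameters $\theta_h$ with*

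$$
|\theta_h|_q\le C_0h^{-1}\log(1/h),\qquad \mathcal J^h(u_{\theta_h})\le C_0h^4\log^4(1/h),
$$

*where $C_0$ does not depend on $h$.*

*Proof.* For (H), let $\phi$ be the $(L-2)$-fold iterate of tanh. For $T\ge1$ put

$$
v_T(z)=\sum_{i=1}^d\bigl(2-\tanh(Tz_i)-\tanh(T(1-z_i))\bigr),\qquad
u_T=\frac1\kappa\Bigl(\frac{\phi(v_T)}{\phi(1)}-1\Bigr).
$$

The architecture realizes $u_T$ with parameters of size $O(T)$.

Let $\rho$ be the least positive distance from a collocation point to a face. On $\Omega^h$, the function $v_T$ and its derivatives of order at most two are $O(T^2e^{-2\rho T})$. On $\Gamma^h$ we have $v_T=1+O(e^{-2\rho T})$. Hence $\mathcal J^h(u_T)=O(T^4e^{-4\rho T})$, with a constant independent of the collocation points. On a uniform grid $\rho=h$, and we choose $T=2h^{-1}\log(1/h)$.

For (S), let $u_T=2\operatorname{sech}(x+Tt)$. This function satisfies the initial condition. At every point with $t>0$ it tends to zero, together with its derivatives, as $T\to\infty$. Thus $\mathcal J^h(u_T)\to0$.

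It remains to show that each $u_T$ is a $C^2(\overline\Omega)$-limit of networks of the given architecture. We have

$$
\operatorname{sech}s=e^s(1-\tanh s),\qquad e^s=\lim_{b\to\infty}\tfrac12e^{2b}\bigl(1+\tanh(s/2-b)\bigr).
$$

Two neurons of the first layer therefore supply the two factors. Three neurons of the second layer supply their product, because

$$
vw=\lim_{\eta\to0}\frac{\sigma(1+\eta v+\eta w)-\sigma(1+\eta v)-\sigma(1+\eta w)+\sigma(1)}{\eta^2\sigma''(1)}.
$$

Both limits hold in $C^2$ on bounded sets. ∎

The next result combines Appendix A.2 with a dimension count of the kind used in [14, 21].

**Theorem 3.2 (Nonexistence).** *Fix an architecture and let $N>M$. For almost every $\Omega^h$, we have $\mathcal J^h(u_\theta)>0$ for all $\theta$. If the architecture is admissible, the loss then has no minimizer.*

*Proof.* If $\mathcal F(u_\theta)\not\equiv0$, its zero set has dimension at most $d-1$ by analyticity. Consider the tuples $(\theta,z^1,\dots,z^{M+1})$ such that $\mathcal F(u_\theta)\not\equiv0$ and $\mathcal F(u_\theta)(z^i)=0$ for all $i$. They form a definable set of dimension at most

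$$
M+(M+1)(d-1)<(M+1)d.
$$

Its projection to $\Omega^{M+1}$ is a null set. Outside this set, zero loss implies $\mathcal F(u_\theta)\equiv0$. Lemmas A.4 and A.5 then give $u_\theta\equiv u_\circ$, whose boundary loss is positive. The last assertion follows from Proposition 3.1. ∎

A matching upper bound follows from the classical interpolation argument of [18, Theorem 5.1].

**Proposition 3.3.** *Let $\sigma=\tanh$, $L=2$ and $d_1\ge3N+4N_{\mathcal B}$. For any prescribed values on $\Omega^h$, some network takes these values and has zero loss.*

*Proof.* At interior points, the values and residuals are determined by $u$ and $\Delta u$ for (H), and by $u$, $u_t$ and $u_{xx}$ for (S). Each boundary term involves at most four point evaluations of $u$ or $u_x$. This gives $k\le3N+4N_{\mathcal B}$ linearly independent continuous functionals on $C^2(\overline\Omega)$.

By density, the images of single neurons under these functionals span $\mathbb R^k$. Choose $k$ neurons whose images form a basis. Their output weights can give the functionals arbitrary values, in particular values that match the prescription and make all residuals vanish. ∎

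In particular, a network of this size can have zero loss and be exact at every collocation point. We now show that a much smaller network cannot even approach this behavior.

### 3.2 Collapse of Minimizing Sequences

Fix an architecture. For $\varepsilon,\tau>0$ define

$$
S(\theta,\varepsilon,\tau):=\{z\in\Omega:\ |\mathcal F(u_\theta)(z)|<\varepsilon,\ |u_\theta(z)-u_\circ|>\tau\}.
$$

This is the set on which the network nearly satisfies the PDE while staying away from the trivial state.

**Proposition 3.4.** *For every ball $B\subset\Omega$ and every $\tau>0$ there is $\varepsilon>0$ such that no set $S(\theta,\varepsilon,\tau)$, $\theta\in\mathbb R^M$, contains $B$.*

*Proof.* Suppose otherwise. Definable choice gives a curve $\theta(s)$, $s>1$, such that $v_s:=u_{\theta(s)}-u_\circ$ satisfies

$$
|v_s|>\tau,\qquad|\mathcal F(u_{\theta(s)})|<1/s\qquad\text{on }B.
$$

We let $s\to\infty$, and we shrink $B$ whenever Lemma A.1 or A.2 is applied.

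Let $g\in C^2(B)$ be real and nowhere zero, and let $\varphi\in C_c^\infty(B)$ be real. Since $\partial_i^2g/g=\partial_i(\partial_ig/g)+(\partial_ig/g)^2$, integration by parts and Young's inequality give

$$
\int\varphi^2\,\frac{\partial_i^2g}{g}\ \ge\ \frac12\int\varphi^2\Bigl(\frac{\partial_ig}{g}\Bigr)^2-2\int(\partial_i\varphi)^2. \tag{3}
$$

*Problem (H).* Here $\Delta v_s/v_s\to-\kappa$ uniformly. Summing (3) over $i$ shows that no component of $\nabla v_s/v_s$ can tend to infinity in modulus uniformly on a ball. By Lemma A.1, we may assume that $\nabla v_s/v_s$ converges in $C^2(B)$.

Let $z^0$ be the center of $B$. Integrating along segments from $z^0$ shows that $v_s/v_s(z^0)$ converges in $C^2$ to a positive function $v$ with $\Delta v+\kappa v=0$. We apply Lemma A.2, with $1/v_s(z^0)$ as an additional parameter, and find that $v$ is exp-rational on a ball. This contradicts Lemma A.4.

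*Problem (S).* Write $v_s=r_s\omega_s$ with $r_s=|v_s|$. Since $|\omega_s|=1$, Lemma A.1 lets us assume that $\omega_s$ converges in $C^2(B)$. The quotient $\partial_x\omega_s/\omega_s$ is purely imaginary, so

$$
\operatorname{Re}\frac{\mathcal F(v_s)}{v_s}
=\frac{\partial_x^2r_s}{2r_s}+r_s^2+\operatorname{Re}\frac{\mathrm i\,\partial_t\omega_s+\frac12\partial_x^2\omega_s}{\omega_s}.
$$

The left side and the last term are uniformly bounded for large $s$. If $r_s\to\infty$ uniformly on a ball, then $\partial_x^2r_s/r_s\to-\infty$ uniformly there, contrary to (3).

By Lemma A.1, $r_s$ and hence $v_s$ converge in $C^2$ on a ball. The limit $v$ satisfies $\mathcal F(v)=0$ and $|v|\ge\tau$. It is exp-rational on a smaller ball by Lemma A.2, which contradicts Lemma A.5. ∎

To pass from balls to finitely many points, put

$$
X(\varepsilon,\tau):=\bigcup_{\theta\in\mathbb R^M}S(\theta,\varepsilon,\tau)^{M+1},\qquad X(\tau):=\bigcap_{\varepsilon>0}X(\varepsilon,\tau).
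$$

These are definable subsets of $\Omega^{M+1}$, and $X(\varepsilon,\tau)$ shrinks as $\varepsilon$ decreases.

**Proposition 3.5.** *For every $\tau>0$, the set $X(\tau)$ has measure zero.*

*Proof.* Otherwise $X(\tau)$ has interior. Choose a definable map $\vartheta:X(\tau)\times(0,1)\to\mathbb R^M$ with

$$
Z\in S(\vartheta(Z,\varepsilon),\varepsilon,\tau)^{M+1}.
$$

Apply cell decomposition with $\varepsilon$ as the last coordinate. It gives an open cell $U\subset X(\tau)$ and a continuous function $\beta:U\to(0,1]$ such that $\vartheta$ is continuous on $\{(Z,\varepsilon):Z\in U,\ 0<\varepsilon<\beta(Z)\}$.

Take closed cubes $Q_i\subset\Omega$ with nonempty interior such that $Q:=Q_1\times\dots\times Q_{M+1}\subset U$. By Proposition 3.4, we can fix $0<\varepsilon<\min_Q\beta$ such that no set $S(\theta,\varepsilon,\tau)$ contains any $Q_i$.

Let $\gamma_i:[0,1]\to Q_i$ be continuous surjections, that is, Peano curves. The map

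$$
g(s_1,\dots,s_{M+1}):=\vartheta\bigl(\gamma_1(s_1),\dots,\gamma_{M+1}(s_{M+1}),\varepsilon\bigr)
$$

is continuous from $[0,1]^{M+1}$ to $\mathbb R^M$. By Lemma A.6, there are $\theta$ and $i$ such that the $i$th coordinate takes every value in $[0,1]$ on $g^{-1}(\theta)$. Hence $Q_i\subset S(\theta,\varepsilon,\tau)$, a contradiction. ∎

**Theorem 3.6 (Collapse at generic points).** *Consider (H) or (S), any architecture with exp-rational activation, and $N>M$. Almost every $\Omega^h$ has the following property. For each $\tau>0$ there is $\delta>0$ such that, for all $\theta\in\mathbb R^M$,*

$$
\mathcal J^h(u_\theta)<\delta\quad\Longrightarrow\quad\#\{z\in\Omega^h:\ |u_\theta(z)-u_\circ|>\tau\}\le M. \tag{4}
$$

*If the architecture is admissible, the bound on the right eventually holds along every minimizing sequence.*

*Proof.* By Proposition 3.5, for almost every $\Omega^h$ no tuple of $M+1$ distinct collocation points lies in $\bigcup_{j\in\mathbb N}X(1/j)$. Given $\tau$, choose $j$ with $1/j\le\tau$. There are finitely many such tuples, so for some $\varepsilon>0$ none of them lies in $X(\varepsilon,1/j)$.

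Put $\delta=\varepsilon^2/N$. If $\mathcal J^h(u_\theta)<\delta$, then $|\mathcal F(u_\theta)|<\varepsilon$ on $\Omega^h$. Every point counted in (4) thus belongs to $S(\theta,\varepsilon,1/j)$, and there can be at most $M$ of them. The last assertion follows from Proposition 3.1. ∎

In words, every minimizing sequence has a subsequence that converges to the trivial state at $N-M$ or more of the collocation points. The bound $M$ cannot be replaced by $o(M)$. Indeed, for $N_{\mathcal B}\le N$, Proposition 3.3 gives $M=O(N)$ and a zero-loss network for which all $N$ points are counted in (4), whatever their location. The implied constant depends only on $d$.

Uniform grids may belong to the exceptional null set. For them we prove a version whose loss threshold does not depend on the mesh size.

**Theorem 3.7 (Collapse on grids).** *Consider (H) or (S) on uniform grids, with a fixed architecture with exp-rational activation. For all $\tau,\eta>0$ there are $h_0,\delta>0$ such that, for all $h\le h_0$ and all $\theta$,*

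$$
\mathcal J^h(u_\theta)<\delta\quad\Longrightarrow\quad\#\{z\in\Omega^h:\ |u_\theta(z)-u_\circ|>\tau\}\le\eta N.
$$

*Proof.* Identify $\Omega$ with the unit cube and write $|\cdot|$ for volume. Proposition 3.5 gives

$$
\mu(\varepsilon):=\sup_\theta|S(\theta,\varepsilon,\tau)|\le|X(\varepsilon,\tau)|^{1/(M+1)}\longrightarrow0\qquad(\varepsilon\to0).
$$

By uniform finiteness, there is $m_0$ such that every line parallel to an axis meets every set $S=S(\theta,\varepsilon,\tau)$ in at most $m_0$ intervals. An interval $I$ satisfies $h\,\#(I\cap h\mathbb Z)\le|I|+h$. Replacing sums by integrals one coordinate at a time, we obtain

$$
h^d\,\#(S\cap\Omega^h)\le|S|+dm_0h.
$$

The points with $|\mathcal F(u_\theta)|\ge\varepsilon$ are controlled by Chebyshev's inequality. Since $h^dN\le1$,

$$
h^d\,\#\{z\in\Omega^h:|u_\theta(z)-u_\circ|>\tau\}\le\mu(\varepsilon)+dm_0h+\varepsilon^{-2}\mathcal J^h(u_\theta).
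$$

As $h^dN\ge2^{-d}$, it suffices to choose first $\varepsilon$ and then $h_0$ and $\delta$ small enough. ∎

The same conclusions hold for the actual minimizers of (2).

**Corollary 3.8.** *Fix an admissible architecture and $\tau>0$.*

(i) *Let $N>M$. For almost every $\Omega^h$, all sufficiently large $c_\theta$ and all sufficiently small $\alpha_\theta$, every minimizer of either problem in (2) is within $\tau$ of $u_\circ$ at all but $M$ points of $\Omega^h$.*

(ii) *Consider (H) on uniform grids, with $c_\theta\ge C_0h^{-1}\log(1/h)$ and $\alpha_\theta=o\bigl(h/\log(1/h)\bigr)$. For any choice of minimizers of either problem in (2), the fraction of grid points with $|u_\theta-u_\circ|>\tau$ tends to zero as $h\to0$.*

*Proof.* Comparison with the networks of Proposition 3.1 shows that the value of $\mathcal J^h$ at the minimizers tends to zero in each case, uniformly over the choice of minimizer. Apply Theorems 3.6 and 3.7. ∎

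## 4 FD-PINN Framework

We now consider (H) on the uniform grid. Let $\Delta_h$ be the standard $(2d+1)$-point Laplacian. Write $\|\cdot\|_h$ and $\|\cdot\|_\Gamma$ for the root mean squares over $\Omega^h$ and $\Gamma^h$. The FD-PINN loss is

$$
\mathcal J^h_{\mathrm{FD}}(u):=\|\Delta_hu+\kappa u+1\|_h^2+\alpha_{\mathcal B}\|u\|_\Gamma^2.
$$

The equivalence with the classical scheme in [15, Proposition 4.2] requires a width that grows with the grid. At fixed architecture we use a stability estimate instead, proved by the usual duality argument.

**Lemma 4.1.** *Every real function $v$ on $\Omega^h\cup\Gamma^h$ satisfies*

$$
\|v\|_h\le\tfrac17\|\Delta_hv+\kappa v\|_h+\tfrac{16d}{7}\|v\|_\Gamma.
$$

*Proof.* Let $D_i$ be the second difference quotient in direction $i$ with zero boundary values. The operators $-D_i$ are symmetric and commute, and their eigenvalues are at least $4h^{-2}\sin^2(\pi h/2)\ge8$. Hence there is $\phi$, vanishing on $\Gamma^h$, such that

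$$
\Delta_h\phi+\kappa\phi=v\ \text{ on }\Omega^h,\qquad\|\phi\|_h\le\tfrac17\|v\|_h,\qquad\|D_i\phi\|_h\le\tfrac87\|v\|_h.
$$

Let $z'$ denote the interior neighbor of $z\in\Gamma^h$. Summation by parts gives

$$
\sum_{\Omega^h}v^2=\sum_{\Omega^h}\phi\,(\Delta_hv+\kappa v)-h^{-2}\sum_{z\in\Gamma^h}v(z)\phi(z'). \tag{5}
$$

Number the nodes on the grid line through $z$ and $z'$ by $0,\dots,n$, starting at $z$, and let $i$ be its direction. Then

$$
h^{-2}\phi(z')=-\sum_{j=1}^{n-1}(1-jh)(D_i\phi)_j.
$$

Each line has two endpoints, so the Cauchy–Schwarz inequality yields

$$
h^{-4}\sum_{z\in\Gamma^h}\phi(z')^2\le2d(n-1)N\bigl(\tfrac87\bigr)^2\|v\|_h^2.
$$

Since $(n-1)N_{\mathcal B}=2dN$, the last term of (5) has modulus at most $\frac{16d}7N\|v\|_\Gamma\|v\|_h$. The first term on the right is at most $\frac17N\|v\|_h\|\Delta_hv+\kappa v\|_h$. The claim follows. ∎

Call a family of networks $(u_h)$ *near-minimizing* for a loss if the difference between its loss and the infimum over the architecture tends to zero as $h\to0$.

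**Theorem 4.2 (Separation of AD-PINNs and FD-PINNs).** *Consider (H) on uniform grids and let $\eta>0$. There is $m\ge2d$ such that the following holds for every fixed tanh architecture with $d_1\ge m$.*

(i) *Every near-minimizing family for $\mathcal J^h_{\mathrm{FD}}$ satisfies*
$$\limsup_{h\to0}\|u_h-\hat u\|_h\le\eta.$$

(ii) *Every near-minimizing family for $\mathcal J^h$ satisfies*
$$\liminf_{h\to0}\|u_h-\hat u\|_h\ge1/\kappa\ge7\|\hat u\|_\infty.$$

*Proof.* (i) Let $z^0$ be the center of the cube, and put $\hat u_\rho(z)=\hat u(z^0+\rho(z-z^0))$ for $0<\rho<1$. This function is smooth near $\overline\Omega$. As $\rho\to1$, we have uniformly

$$
\hat u_\rho\to\hat u,\qquad\mathcal F(\hat u_\rho)=(\rho^2-1)(\kappa\hat u_\rho+1)\to0.
$$

Let $\varepsilon>0$. By Section 2.3, there is $m\ge 2d$ such that every tanh architecture with $d_1\ge m$ contains a network $u^*$ with $\|u^*-\hat u\|_\infty\le\varepsilon$ and $\|\mathcal F(u^*)\|_\infty\le\varepsilon$.

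Since $\Delta_hu^*\to\Delta u^*$ uniformly,

$$
\limsup_{h\to0}\mathcal J^h_{\mathrm{FD}}(u_h)\le\limsup_{h\to0}\mathcal J^h_{\mathrm{FD}}(u^*)\le(1+\alpha_{\mathcal B})\varepsilon^2.
$$

Lemma 4.1, applied to $u_h-u^*$, gives $\limsup\|u_h-\hat u\|_h\le C\varepsilon$, where $C$ depends only on $d$ and $\alpha_{\mathcal B}$. Take $\varepsilon=\eta/C$.

(ii) By Proposition 3.1, $\mathcal J^h(u_h)\to0$. Let $0<\tau<1/\kappa$. By Theorem 3.7 and (1), the inequality $|u_h-\hat u|\ge1/\kappa-\tau$ holds at a fraction of the grid points tending to one. Let $\tau\to0$. ∎

The architecture in Theorem 4.2 contains an accurate approximation of $\hat u$, so the failure in (ii) is caused by the loss. The networks that are accurate on the grid keep a positive AD loss as $h\to0$, while networks with a boundary layer drive it to zero. The FD stencil detects such a layer because it couples boundary nodes to interior nodes.

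## 5 Conclusion

For the two equations studied here, the ill-posedness found in [15] takes a stronger form. When generic collocation points far outnumber the parameters of an admissible network, every minimizing sequence of the AD-PINN loss approaches the trivial state at most of those points. No selection among minimizing sequences can recover the solution. For the Helmholtz problem, replacing derivatives by differences removes the failure without changing the network or the grid.

The results have three limitations.

- The thresholds $\delta$ and $h_0$ are not explicit and may be extremely small for large networks. We do not claim that an optimizer reaches them, so there is no conflict with the successful Schrödinger computations in [15, 19].
- The collocation points are fixed during minimization. Sine activations and Fourier features are not covered.
- The equation matters. For $\kappa<0$, the function $u_\circ+e^{\sqrt{-\kappa}\,z_1}$ solves the PDE in (H) and is a $C^2$-limit of one-neuron tanh networks, so Proposition 3.4 fails.

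An effective bound on $\delta$ in terms of the architecture remains open.

## Appendix A Auxiliary Results

### A.1 Limits of Networks of Fixed Architecture

The first lemma is a standard consequence of o-minimality.

**Lemma A.1.** *Let $g_s(z)$ be a real definable function of $(s,z)\in(1,\infty)\times B$, where $B$ is a ball and each $g_s$ is $C^2$. As $s\to\infty$, on some smaller ball either $|g_s|\to\infty$ uniformly or $g_s$ converges in $C^2$.*

*Proof.* For each $z$, the function $s\mapsto g_s(z)$ is monotone beyond a threshold that can be chosen definably in $z$. By cell decomposition there is a closed ball on which this threshold is bounded, the direction of monotonicity is constant, and the pointwise limit is either finite and continuous or identically $+\infty$ or $-\infty$. Dini's theorem, applied to $\arctan g_s$, shows that the convergence is uniform.

Repeat this for the partial derivatives of orders one and two, shrinking the ball each time. If a family is uniformly bounded on a ball, the mean value theorem prevents its partial derivatives from tending uniformly to $+\infty$ or $-\infty$. So if the limit of $g_s$ is finite, all these limits are finite. ∎

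The next lemma describes limits locally at any depth. For shallow tanh networks in one variable, a more explicit description is given in [6, Proposition 3.7].

We use three facts about the ordered exponential field $\mathbb T$ of logarithmic-exponential transseries.

(T1) The field of germs at $+\infty$ of definable functions embeds into $\mathbb T$. The embedding fixes $\mathbb R$ and preserves order and exponentiation [9].

(T2) Any finite subset of $\mathbb T$ lies in a subfield $\bigcup_n\mathbb T_n$ of the following form [9; 3, Appendix A]. For a suitable iterated logarithm $\mathbf x$ of the variable,

$$
G_0=\mathbf x^{\mathbb R},\qquad\mathbb T_n=\mathbb R[[G_n]],\qquad G_{n+1}=\{\mathbf x^r\exp a:\ r\in\mathbb R,\ a\in\mathbb T_n\text{ purely infinite}\}.
$$

Here $\mathbb R[[G_n]]$ is the Hahn field of series with reverse well-ordered support. A series is purely infinite if all its monomials exceed $1$. If $a$ is purely infinite, $b\in\mathbb R$ and $\epsilon$ is infinitesimal, then

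$$
\exp(a+b+\epsilon)=\exp(a)\,e^b\sum_{j\ge0}\epsilon^j/j!. \tag{6}
$$

(T3) Every reverse well-ordered subset of $\mathbb T$ is countable [2, Section 5]. In particular, every transseries has countable support.

**Lemma A.2.** *Let $E$ be a real exp-rational function on $\mathbb R^m\times\mathbb R^d$, and let $\vartheta:(1,\infty)\to\mathbb R^m$ be definable. Suppose that $v(z)=\lim_{s\to\infty}E(\vartheta(s),z)$ is finite for every $z$ in a ball $B$. Then $v$ is exp-rational on a smaller ball.*

*Proof.* By (T1) and (T2), we may regard the components of $\vartheta$ as elements of $\bigcup_n\mathbb T_n$.

Let $k\subset\mathbb R$ be a subfield closed under $\exp$. Carry out the recursion in (T2) with all coefficients and all exponents $r$ restricted to $k$. The union $\mathbb T(k)$ of the resulting Hahn fields is a subfield of $\mathbb T$, and it is closed under $\exp$ by (6).

By (T3) and induction on $n$, only countably many real coefficients and exponents occur, at all levels, in a given element of $\mathbb T_n$. Hence there is a countable set $\mathcal C\subset\mathbb R$ such that the components of $\vartheta$ lie in $\mathbb T(k)$ whenever $\mathcal C\subset k$. We add to $\mathcal C$ the number $1$ and the constants occurring in $E$.

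For $z\in B$, let $k_z$ be the smallest subfield of $\mathbb R$ that is closed under $\exp$ and contains $\mathcal C$ and the coordinates of $z$. The germ of $s\mapsto E(\vartheta(s),z)$ lies in $\mathbb T(k_z)$. It differs from $v(z)$ by an infinitesimal, so $v(z)$ is its constant coefficient. Thus $v(z)\in k_z$.

This means that $v(z)=E'(z)$ for one of the countably many expressions $E'$ with constants in $\mathcal C$. Since $v$ is definable, so is each set

$$
\{z\in B:\ E'\text{ is defined at }z\text{ and }E'(z)=v(z)\}.
$$

These sets cover $B$. One of them has positive measure and therefore contains a ball. ∎

### A.2 Absence of Exp-Rational Solutions

We work in the fraction field of the real-analytic functions on a ball. A *tower* is a chain of subfields

$$
K_0=\mathbb R(z_1,\dots,z_d),\qquad K_j=K_{j-1}(e^{f_j})\quad(1\le j\le m),
$$

where $f_j\in K_{j-1}$ is analytic and $e^{f_j}$ is transcendental over $K_{j-1}$. Each $K_j$ is closed under partial derivatives. The following lemma is a form of Risch's structure theorem [20].

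**Lemma A.3.** *Any finitely many real exp-rational functions on a ball lie in the last field of a tower.*

*Proof.* We use Ax's theorem [4]: if analytic functions $g_1,\dots,g_n$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})\ge n+\operatorname{rank}(\partial_ig_j).
$$

By induction on expressions, it suffices to enlarge a given tower so that it contains $e^f$, for an analytic $f\in K_m$. If $e^f$ is transcendental over $K_m$, we adjoin it. Suppose that it is algebraic.

If $f_1,\dots,f_m,f$ were independent modulo constants, they would remain so after adding $\lambda_1z_1,\dots,\lambda_dz_d$ for suitable nonzero reals $\lambda_i$. Ax's theorem would give transcendence degree at least $m+1+2d$. But the field in question lies in $K_m(e^f,e^{\lambda_1z_1},\dots,e^{\lambda_dz_d})$, whose transcendence degree is at most $m+2d$.

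The $f_j$ are themselves independent modulo constants, since their exponentials are algebraically independent. Hence $f=b+\sum_j(n_j/n)f_j$ with $b\in\mathbb R$, integers $n_j$, and an integer $n\ge1$. Replacing each $f_j$ by $f_j/n$ extends each field algebraically. The result is a tower containing $e^f$. ∎

We refine the tower by adjoining $z_1,\dots,z_d$ to $\mathbb R$ one at a time. Each step then has the form $K=K'(y)$, where $y$ is transcendental over $K'$ and

$$
\partial_iy=\eta_iy+\beta_i,\qquad\eta_i,\beta_i\in K'.
$$

Expand elements of $K$ as Laurent series in $1/y$, and let $\deg$ denote the highest power of $y$, with $\deg0=-\infty$. For $a\in K'$,

$$
\partial_i(ay^n)=(\partial_ia+n\eta_ia)y^n+n\beta_iay^{n-1}. \tag{7}
$$

Thus derivatives do not raise the degree. The same holds in the complexification $K[\mathrm i]$.

**Lemma A.4.** *Let $\kappa>0$. An exp-rational solution of $\Delta v+\kappa v=0$ on a ball is identically zero.*

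*Proof.* We show by induction along the refined tower that

$$
\sum_{i=1}^d(\partial_i+w_i)^2a+\kappa a\ne0\qquad\text{for all }a\in K\setminus\{0\},\ w\in K^d. \tag{8}
$$

The case $w=0$ and Lemma A.3 then give the assertion.

For $K=\mathbb R$, the left side is $(|w|^2+\kappa)a\neq0$. Now let $K=K'(y)$, let $a_0y^n$ be the leading term of $a$, and put $p=\max_i\deg w_i$.

Suppose $p>0$. A sum of squares of real functions, not all zero, is nonzero. So $\sum_iw_i^2a$ has degree exactly $n+2p$. All other terms in (8) have degree at most $n+p$, which proves (8).

Suppose $p\le0$, and let $w_i^0$ be the coefficient of $y^0$ in $w_i$. By (7), the coefficient of $y^n$ in (8) is

$$
\sum_{i=1}^d(\partial_i+w_i^0+n\eta_i)^2a_0+\kappa a_0.
$$

This is nonzero by the induction hypothesis. ∎

**Lemma A.5.** *An exp-rational solution of $\mathrm iv_t+\frac12v_{xx}+|v|^2v=0$ on a ball in $\mathbb R^2$ is identically zero.*

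*Proof.* Fix a tower. For a real element $f$ of the tower, put

$$
\Lambda_f:=\mathrm i(\partial_t+f_t)+\tfrac12(\partial_x+f_x)^2.
$$

*Step 1: the linear equation.* We claim that if $f\in K_j$, $a\in K_j[\mathrm i]\setminus\{0\}$ and $\Lambda_fa=0$, then $ae^f$ is a rational function of $(t,x)$. Here $e^f$ is taken on any smaller ball on which $f$ is analytic.

The equation $\Lambda_fa=0$ reads

$$
\tfrac12f_x^2+\mathrm if_t=-\tfrac12f_{xx}-f_x\frac{a_x}a-\frac{a_{xx}}{2a}-\mathrm i\frac{a_t}a. \tag{9}
$$

Take degrees in $y=e^{f_j}$ if $j\ge1$, and in $y=x$ over $\mathbb R(t)$ if $j=0$. Since $f$ is real, the left side has degree $\max(2\deg f_x,\deg f_t)$. The right side has degree at most $\max(\deg f_x,0)$. Therefore

$$
\deg f_x\le0,\qquad\deg f_t\le0. \tag{10}
$$

Let $j=0$. Suppose that $f$ has a pole of order $p\ge1$ along an irreducible polynomial in $\mathbb C(t)[x]$. Then $f_x^2$ has a pole of order $2p+2$, while all other terms in (9) have order at most $p+2$. This is impossible, so $f\in\mathbb R(t)[x]$.

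By (10), $f=\xi x+f_*(t)$ with $\xi\in\mathbb R$. The leading coefficient $a_0(t)$ of $a$ then satisfies

$$
a_0'/a_0=\tfrac{\mathrm i}2\xi^2-f_*'.
$$

The right side has zero residue at every point of $\mathbb C$, so $a_0$ is constant. As $f_*$ is real, it follows that $\xi=0$ and $f_*'=0$. This proves the claim for $j=0$.

Let $j\ge1$, so that $\beta_i=0$ in (7). If $f$ had a leading term $by^p$ with $p>0$, this term would be nonconstant. By (7), $f_t$ or $f_x$ would have degree $p$, contrary to (10). Thus $f=f_*+\phi$ with $f_*\in K_{j-1}$ and $\deg\phi<0$.

Form the Laurent series

$$
a\sum_{k\ge0}\phi^k/k!=\sum_na_ny^n,\qquad a_n\in K_{j-1}[\mathrm i].
$$

It is annihilated by $\Lambda_{f_*}$, so $\Lambda_{f_*+nf_j}a_n=0$ for every $n$. By induction, each $a_ny^ne^{f_*}$ is rational in $(t,x)$. If two of the $a_n$ were nonzero, the quotient of the corresponding terms would place a nonzero power of $y$ in $K_{j-1}[\mathrm i]$. Hence exactly one $a_n$ is nonzero.

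The formal exponential of $\phi$ therefore equals $R:=a_ny^n/a$, a rational function of $y$. Differentiating with respect to $y$ gives $\phi_y=R_y/R$. Over the algebraic closure of $K_{j-1}$, the left side has no nonzero residues. So $R$ does not depend on $y$, and $\phi=0$. Thus $ae^f=a_ny^ne^{f_*}$ is rational, as claimed.

*Step 2: reduction to rational solutions.* Suppose that a nonzero exp-rational solution exists, and choose a tower containing its real and imaginary parts. Let $j$ be minimal such that $K_j[\mathrm i]$ contains some nonzero solution $v$.

Assume $j\ge1$, and let $ay^n$ be the leading term of $v$ in $y=e^{f_j}$. The cubic term has degree exactly $3n$ and the linear terms have degree at most $n$. Hence $n\le0$.

If $n=0$, then $a$ is a nonzero solution in $K_{j-1}[\mathrm i]$, contrary to minimality. If $n<0$, the coefficient of $y^n$ gives $\Lambda_{nf_j}a=0$. By Step 1, $ay^n$ is then rational in $(t,x)$, contrary to the transcendence of $y$. Thus $j=0$.

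*Step 3: rational solutions.* Give $t$ weight two and $x$ weight one. Let $v_0\ne0$ be the quotient of the parts of highest weight in the numerator and denominator of $v$, and let $n\in\mathbb Z$ be its weight. The functions $v^\lambda=\lambda^{-n}v(\lambda^2t,\lambda x)$ satisfy

$$
\mathrm iv^\lambda_t+\tfrac12v^\lambda_{xx}+\lambda^{2n+2}|v^\lambda|^2v^\lambda=0.
$$

As $\lambda\to\infty$, they converge to $v_0$ with all derivatives outside an algebraic curve. Hence $n\le-1$. Put $\gamma=1$ if $n=-1$, and $\gamma=0$ otherwise.

For $t>0$ we have $v_0=t^{n/2}A(x/\sqrt t)$ with a nonzero rational function $A(\xi)$. The limiting equation becomes

$$
A''+\mathrm i(nA-\xi A')+2\gamma|A|^2A=0,\qquad\xi\in\mathbb R. \tag{11}
$$

Suppose that $A\sim b(\xi-\xi_0)^{-p}$ at a real pole $\xi_0$. As $\xi\downarrow\xi_0$, the leading terms of $A''$ and $|A|^2A$ are both positive multiples of $b$. The middle term of (11) is of lower order than $A''$. These terms cannot cancel, so $A$ has no real pole.

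Let $A\sim b\xi^k$ at infinity. If $\gamma=1$ and $k>0$, the cubic term dominates (11), which is impossible. In all other cases, the coefficient of $\xi^k$ in (11), divided by $b$, has imaginary part $n-k$. Hence $k=n\le-1$.

We may therefore multiply (11) by $\overline A$ and integrate by parts over $\mathbb R$ without boundary terms. The imaginary part of the resulting identity is

$$
\bigl(n+\tfrac12\bigr)\int_{\mathbb R}|A|^2\,d\xi=0.
$$

Since $n$ is an integer, $A=0$, a contradiction. ∎

### A.3 Fibers of Maps from a Cube

The last lemma is a classical consequence of Lebesgue's covering theorem [13]. That theorem states that if a finite open cover of $[0,1]^n$ has multiplicity at most $n$, then one of its members meets two opposite faces.

**Lemma A.6.** *Let $g:[0,1]^{M+1}\to\mathbb R^M$ be continuous. There are $\theta\in\mathbb R^M$ and an index $i$ such that the $i$th coordinate projection maps $g^{-1}(\theta)$ onto $[0,1]$.*

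*Proof.* For $j\in\mathbb N$, cover the image of $g$ by finitely many open sets of diameter less than $1/j$, with multiplicity at most $M+1$. The connected components of their preimages form an open cover of the cube with multiplicity at most $M+1$. Apply Lebesgue's theorem to a finite subcover. It gives a connected set $V_j$ that meets two opposite faces and satisfies $\operatorname{diam}g(V_j)<1/j$.

Along a subsequence, these faces are orthogonal to the same direction $i$, and the sets $g(V_j)$ converge to a point $\theta$. For each $s\in[0,1]$, connectedness provides a point of $V_j$ with $i$th coordinate $s$. Any accumulation point of these points lies in $g^{-1}(\theta)$. ∎
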